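\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mR}{\mathbb R}
\newcommand{\mL}{\mathcal L}
\newcommand{\mU}{\mathcal U}
\newcommand{\mI}{\mathcal I}
\newcommand{\wh}{\widehat}
\newcommand{\ols}{\widehat\theta_{\rm ols}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\VIF}{\mathrm{VIF}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large The Statistical Price of Adam and Other Minibatch-Based Adaptive Methods for Linear Regression Models}
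\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
With fixed minibatches and a vanishing learning rate, gradient descent with momentum is as efficient as ordinary least squares (OLS). We show that this fails for Adam and RMSprop, determine by how much, and prove that a loss of the same kind is unavoidable for adaptive methods with short memory. For linear regression with $M$ large minibatches and decay parameters $\beta_1\le\beta_2$, Adam converges from every initial value to a single estimator. Its limit distribution is that of OLS plus an independent noise, which is nonzero whenever $M\ge3$, even for normal errors. Collinearity amplifies this noise. When $\beta_2$ is near one and $M(1-\beta_2)$ is large, the worst-case asymptotic prediction risk is $1+\Theta((1-\beta_2)\kappa)$ times that of OLS, where $\kappa$ is the condition number of the correlation matrix. Cycling through $K$ shuffled partitions divides the excess by $K$. Over a general class of monotone, coordinatewise, scale-invariant methods that remember $\tau\le M/7$ gradients, the minimax risk ratio is $1+\Theta(\kappa/\tau)$ for large $\tau$. Exact efficiency becomes possible only when the memory reaches half an epoch.
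\end{abstract}
\textbf{KEYWORDS:} Adam, Adaptive Gradient Method, Fixed Minibatch, Statistical Efficiency, Minimax Lower Bound

\newpage
\csection{INTRODUCTION}

A large dataset is usually fitted by cutting it into minibatches and passing over them many times. The estimator that a practitioner obtains is whatever this computation returns, and it need not be the minimizer of the empirical loss. The choice of optimizer is therefore a statistical decision as well as a numerical one.

Gao et al.\ (2021) studied this issue for the momentum method of Polyak (1964). They considered a linear regression model whose $N$ observations are split into $M$ fixed minibatches of size $n$. They showed that the algorithm converges to a periodic stable solution, and that this solution becomes as efficient as the ordinary least squares (OLS) estimator when the learning rate tends to zero. Momentum thus speeds up the computation at no lasting statistical cost. They left open the corresponding problem for RMSprop (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015). These methods divide each coordinate of the gradient by a running estimate of its size. The division makes them insensitive to the scale of each coordinate, and Adam is now the default optimizer in much of machine learning.

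Most of the theory for Adam concerns convergence and bias. Reddi et al.\ (2018) gave convex problems on which it fails, and attributed the failure to its short memory. Heilman and Mohanty (2026) gave such examples for all decay parameters $(\beta_1,\beta_2)$. Zhang et al.\ (2022) proved that, for a given problem and $\beta_2$ near one, Adam reaches a neighborhood of the stationary points. Under independent sampling, Dereich and Jentzen (2024) identified the vector field whose zeros are its possible limits. Dereich et al.\ (2025) bounded the resulting bias by $O((1-\beta_2)/n)$, and showed in a quadratic example that it vanishes for symmetric data. Wilson et al.\ (2017) constructed an overparametrized problem in which adaptive methods select a poor solution among many minimizers.

Fewer works consider limit distributions. An and Huo (2026) obtained a central limit theorem of the type of Polyak and Juditsky (1992) for a streaming variant of Adam whose averaging weights decay with time. Dereich and Jentzen (2026) proved one for averaged Adam iterates under independent sampling, centered at a zero of the Adam vector field.

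A bias of order $1/n$ is negligible against the statistical error $N^{-1/2}$ when minibatches are large. One might therefore expect Adam to behave like the momentum method in the setting of Gao et al.\ (2021). Three questions must be answered to decide this. Does Adam with fixed minibatches define an estimator at all? If so, how does its efficiency depend on the design and on the tuning parameters? If efficiency is lost, could a better adaptive method avoid the loss? To our knowledge these questions are open, and this article answers them.

Our contributions are as follows. First, we prove a monotonicity property of Adam for all $\beta_1\le\beta_2$, and deduce global convergence to a unique estimator. Second, we find the limit distribution of this estimator. It is never efficient when $M\ge3$. For weakly correlated but collinear covariates, its relative excess risk is about $(1-\beta_2)/4$ times the mean variance inflation factor, provided $1/M\ll1-\beta_2\ll1-\beta_1$. In particular, the loss is unbounded over designs. Third, we prove a lower bound for a general class of adaptive methods. A method that remembers $\tau\le M/7$ gradients has relative excess risk at least of order $\kappa/\tau$ on some design with condition number $\kappa$, and this order is attained. Exact efficiency requires a memory of half an epoch, and we construct a method that achieves it with one step more than that.

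The amplification by collinearity has a classical precedent. Bickel (1964) showed that coordinatewise medians and Hodges--Lehmann estimators can be arbitrarily inefficient for a nearly degenerate normal vector. We find that Adam is, asymptotically, a coordinatewise location estimator applied to the minibatch scores, and so it inherits this defect.

Section 2 develops the numerical and statistical theory for fixed and shuffled minibatches. Section 3 gives the lower bounds, and Section 4 discusses limitations. Proofs are collected in the appendices.

\csection{ADAPTIVE GRADIENT DESCENT WITH FIXED MINIBATCH}

\csubsection{The Model and the Algorithm}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for a vector of ones, and $A^{\circ k}$ for the entrywise $k$-th power of a matrix $A$. The observations are independent and identically distributed, with
\begin{equation}\label{model}
Y_i=X_i^\top\theta_0+\varepsilon_i,\qquad 1\le i\le N .
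\end{equation}
The error $\varepsilon_i$ is independent of $X_i\in\mR^p$ and has mean $0$ and variance $\sigma^2>0$. The matrix $\Sigma=E(X_iX_i^\top)$ is finite and positive definite. Let $D$ be its diagonal part. We call $R=D^{-1/2}\Sigma D^{-1/2}$ the correlation matrix, and we let $\kappa$ be the condition number of $R$. Rescaling the covariates does not change $\kappa$.

The sample is split, independently of the data, into $M\ge2$ minibatches $\mathcal S_{(m)}$ of size $n=N/M$. As in Gao et al.\ (2021), $p$ and $M$ are fixed and $n\to\infty$. The $m$-th loss is $\mL_{(m)}(\theta)=(2n)^{-1}\sum_{i\in\mathcal S_{(m)}}(Y_i-X_i^\top\theta)^2$, and minibatch indices are read cyclically. At step $t\ge1$ the algorithm computes $g^{(t)}=\nabla\mL_{(t)}(\wh\theta^{(t-1)})$ and updates each coordinate by
\begin{equation}\label{alg}
\wh\theta^{(t)}_j=\wh\theta^{(t-1)}_j-\alpha_t\,\psi_\eta\big(g_j^{(t)},g_j^{(t-1)},\dots\big),\qquad 1\le j\le p,
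\end{equation}
where $g^{(t)}=0$ for $t\le0$. Adam uses the rule
\begin{equation}\label{adam}
\psi_\eta(x_0,x_1,\dots)=\frac{\sum_{l\ge0}a_lx_l}{\big(\sum_{l\ge0}b_lx_l^2\big)^{1/2}+\eta}
\end{equation}
with $a_l=(1-\beta_1)\beta_1^l$, $b_l=(1-\beta_2)\beta_2^l$ and $0/0=0$. We assume $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. This includes RMSprop ($\beta_1=0$) and the common choices $(0.9,0.999)$ and $(0.9,0.95)$. Adam's bias corrections multiply the updates by factors tending uniformly to one, and they affect none of our results.

The stabilizer $\eta$, often $10^{-8}$, is meant to be negligible against the gradient noise, which has order $n^{-1/2}$. We accordingly assume that $\eta=\eta_n>0$ and $\sqrt n\,\eta\to0$.

\csubsection{Adaptive Rules and the Stable Solution}

When the learning rate is small, the iterate hardly moves during an epoch, and the gradients are nearly periodic. For a vector $g\in\mR^L$ extended with period $L$, the average update over one period is
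\[
f_\eta(g)=L^{-1}\sum_{m=1}^L\psi_\eta(g_m,g_{m-1},\dots),\qquad f=f_0 .
\]
We take $L=M$ except in Section 2.6. Let $\mU\subset\mR^L$ be the open set of vectors with distinct entries. A family $\{\psi_\eta:\eta\ge0\}$ of real functions on bounded sequences is called an \emph{admissible rule} if it has the following properties.
\begin{enumerate}
\item[(C1)] The functions $\psi_\eta$ are odd and bounded by a common constant $B$, and $\psi_{c\eta}(cx)=\psi_\eta(x)$ for $c>0$. For each $\eta>0$ there are $C_\eta<\infty$ and $\rho<1$ with $|\psi_\eta(x)-\psi_\eta(x')|\le C_\eta\sum_l\rho^l|x_l-x_l'|$.
\item[(C2)] The map $(g,\eta)\mapsto f_\eta(g)$ is continuous at $(\one,0)$, with $f(\one)>0$. It is continuously differentiable on $\mU\times[0,\infty)$, and $\one^\top\nabla f>0$ on $\mU$.
\end{enumerate}
Condition (C1) says that the rule is scale invariant, apart from the stabilizer, and forgets the distant past. The main requirement in (C2) is monotonicity: adding a positive constant to all gradients increases the average update. Individual Adam updates need not have this property, but their average does.

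\begin{theorem}\label{thm:mono}
{\sc (Monotonicity)} For every period $L\ge2$ and all $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, Adam is an admissible rule.
\end{theorem}

Appendix A.1 contains the proof. For any admissible rule and $z\in\mU$, the function $u\mapsto f(z-u\one)$ decreases strictly from $f(\one)$ to $-f(\one)$. There is therefore a unique number $T(z)$ with
\begin{equation}\label{T}
f\big(z-T(z)\one\big)=0 .
\end{equation}
The statistic $T$ is continuous on $\mU$ and invariant under cyclic shifts. It satisfies $T(cz+u\one)=cT(z)+u$ for $c\ne0$. Since $f$ is positive near $\one$, the ratio $|T(z)|/\|z\|$ is bounded. Thus $T$ is a location estimator, and it takes the role that the sample mean has for the momentum method.

Finally, define the drift $F:\mR^p\to\mR^p$ by
\[
F_j(\theta)=f_\eta\big(\partial_j\mL_{(1)}(\theta),\dots,\partial_j\mL_{(L)}(\theta)\big).
\]
We call a zero of $F$ a \emph{stable solution}.

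\csubsection{Numerical Convergence Properties}

The drift is nonlinear, and in general it is not a gradient field. Large minibatches nevertheless make the algorithm globally convergent.

\begin{theorem}\label{thm:conv}
{\sc (Numerical Convergence)} For an admissible rule, the following statements hold with probability tending to one as $n\to\infty$. There is exactly one stable solution $\wh\theta$. For every initial value and all positive learning rates with $\alpha_t\to0$, $\alpha_{t+1}/\alpha_t\to1$ and $\sum_t\alpha_t=\infty$, we have $\wh\theta^{(t)}\to\wh\theta$. For a constant learning rate $\alpha$, we have $\limsup_t\|\wh\theta^{(t)}-\wh\theta\|\to0$ as $\alpha\to0$.
\end{theorem}

This is proved in Appendix A.2. The estimator $\wh\theta$ depends on neither the initial value nor the schedule. Any statistical loss it suffers cannot be removed by decreasing the learning rate further or by running more epochs.

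\csubsection{The Limit Distribution of the Stable Solution}

For $z\sim N(0,I_M)$ with average entry $\bar z$, put $W(z)=\sqrt M\{T(z)-\bar z\}$ and
\[
w=E\{W(z)^2\}=\sum_{k\ge0}w_k ,
\]
where $w_k$ is the second moment of the degree-$k$ component in the Hermite expansion of $W$. These numbers depend only on the rule and on $M$. The design will enter through
\[
\VIF=p^{-1}\tr(R^{-1}),\qquad \mu=\max_i\sum_{j\ne i}|R_{ij}|^3 .
\]
The first quantity is the mean variance inflation factor of regression diagnostics.

\begin{theorem}\label{thm:limit}
{\sc (Limit Distribution)} Let $Z_1,\dots,Z_p$ be the columns of an $M\times p$ matrix with independent $N(0,R)$ rows. For an admissible rule,
\[
\sqrt N(\wh\theta-\ols)\to_d\sigma\Sigma^{-1}D^{1/2}\big(W(Z_1),\dots,W(Z_p)\big)^\top,
\]
and this difference is asymptotically independent of $\sqrt N(\ols-\theta_0)$. The limit distribution of $\sqrt N(\wh\theta-\theta_0)$ has mean zero and covariance $\sigma^2V$, where
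\begin{equation}\label{V}
V=\Sigma^{-1}+\Sigma^{-1}D^{1/2}\Big(\sum_kw_kR^{\circ k}\Big)D^{1/2}\Sigma^{-1},
\end{equation}
and $w_k=0$ unless $k\ge3$ is odd. The risk ratio $\mI=p^{-1}\tr(\Sigma V)$ has the following properties.
\begin{enumerate}[(a)]
\item For every design, $1+w\le\mI\le1+w\kappa$.
\item For every design, $1+(1-\mu)\,w\,\VIF\le\mI\le1+(1+\mu)\,w\,\VIF$.
\item For every $\kappa\ge1$ there is a design with $p=8$ and condition number $\kappa$ on which $\mI\ge1+w\kappa/8$ for all admissible rules.
\end{enumerate}
\end{theorem}

See Appendix A.3 for the proof. The excess prediction error of $\theta$ is $(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)$. Hence $\mI$ is the asymptotic prediction risk of $\wh\theta$ divided by that of OLS. It is also the factor by which the sample must grow to make up for the optimizer.

Formula \eqref{V} shows where the loss comes from. Gradient noise is small in the directions where $\Sigma$ is small, which is why OLS has asymptotic risk $\sigma^2p/N$ for every design. A nonlinear rule applied to each coordinate separately creates extra noise with correlations $R_{ij}^3,R_{ij}^5,\dots$. This noise need not be small in those directions, and $\Sigma^{-1}$ magnifies it.

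\csubsection{The Efficiency Loss of Adam}

It remains to find $w$. Define
\[
d_\beta=\frac{(1-\beta_1)(1-\beta_2)(1+\beta_1\beta_2)}{2(1+\beta_1)(1+\beta_2)(1-\beta_1\beta_2)} .
\]

\begin{theorem}\label{thm:adam}
{\sc (Efficiency Loss)} Consider Adam with the parameters of Theorem \ref{thm:mono}.
\begin{enumerate}[(a)]
\item If $M=2$ then $w=0$. If $M\ge3$ then $w>0$, so that $\mI>1$ for every design and $\mI$ is unbounded over designs.
\item We have $(1-\beta_2)/8\le d_\beta\le(1-\beta_2)/2$. There are absolute constants $C$ and $\delta_0>0$ such that, whenever $1/M\le1-\beta_2\le\delta_0$,
\begin{equation}\label{wbound}
\big|\sqrt w-\sqrt{d_\beta}\big|\le C\big(1-\beta_2+M^{-1/2}\big).
\end{equation}
\end{enumerate}
\end{theorem}

We prove this in Appendix A.4. By (b), $w/d_\beta\to1$ as $\beta_2\to1$ and $M(1-\beta_2)\to\infty$, uniformly over $\beta_1\le\beta_2$. In this regime Theorem \ref{thm:limit} shows that the largest risk ratio over designs with condition number at most $\kappa$ is
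\[
1+\Theta\big((1-\beta_2)\kappa\big).
\]
The corresponding ratio for the momentum method is $1$ (Gao et al., 2021). For fixed $\beta_1$ we have $d_\beta\sim(1-\beta_2)/4$, and raising $\beta_1$ to $\beta_2$ gains only a factor of two.

To illustrate the sizes, $d_\beta\approx2.5\times10^{-4}$ at $(0.9,0.999)$ and $d_\beta\approx8.6\times10^{-3}$ at $(0.9,0.95)$. To leading order, the loss is below one percent for an orthogonal design. For a design with small $\mu$, the risk doubles when the mean variance inflation factor is about $4000$ and $120$, respectively.

\csubsection{Shuffled Minibatches}

Now draw $K$ independent uniformly random partitions of the sample into $M$ minibatches, with $K$ fixed. The algorithm uses one partition per epoch and returns to the first after $K$ epochs, so that $L=KM$. Let $\Pi=I_K\otimes(I_M-M^{-1}\one\one^\top)$ be the projection that centers each epoch. Define $w$ and $w_k$ as before, with $W(z)=\sqrt M\,T(\Pi z)$ and $z\sim N(0,I_L)$. For $K=1$ this is the earlier definition.

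\begin{theorem}\label{thm:shuffle}
{\sc (Shuffled Partitions)} For Adam with $K$ partitions, Theorem \ref{thm:conv} and formula \eqref{V} remain valid, although $w_1$ may be nonzero. Moreover,
\[
1+(1-\mu)\,w_3\,\VIF\le\mI\le1+w\min\{\kappa,(1+\mu)\VIF\}.
\]
The bound \eqref{wbound} holds with $w$ replaced by either $Kw$ or $Kw_3$, with constants independent of $K$.
\end{theorem}

The proof is in Appendix A.5. In the regime of Section 2.5, the worst-case risk ratio is therefore $1+\Theta((1-\beta_2)\kappa/K)$. It tends to one if and only if the number of distinct shuffles is much larger than $(1-\beta_2)\kappa$. The momentum method needs only one partition.

\csection{THE PRICE OF ADAPTIVITY}

Many variants of Adam have been proposed, so we next ask whether some other rule could do much better. A rule has \emph{memory $\tau$} if $\psi_\eta(x)$ depends only on $x_0,\dots,x_{\tau-1}$. It may store all these gradients and process them in any admissible way, and it may be designed with knowledge of $M$ and $\kappa$. We return to a single fixed partition.

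\begin{theorem}\label{thm:memory}
{\sc (Memory and Efficiency)} There are absolute constants $c,C,\tau_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item If $\tau<M/2$, every admissible rule with memory $\tau$ has $w>0$. If $\tau\ge\lceil M/2\rceil+1$, some admissible rule with memory $\tau$ gives $\wh\theta=\ols$ with probability tending to one.
\item If $\tau\le M/7$, every admissible rule with memory $\tau$ has $w\ge c/\tau$.
\item If $\tau_0\le\tau\le M$, the rule \eqref{adam} with $a_l=b_l=\tau^{-1}$ for $l<\tau$, and zero weights otherwise, is admissible and has $w\le C/\tau$.
\end{enumerate}
Consequently, for $\tau_0\le\tau\le M/7$ and every $\kappa\ge1$,
\begin{equation}\label{minimax}
1+\frac{c\,\kappa}{8\tau}\ \le\ \inf_{\psi}\sup_{R}\ \mI\ \le\ 1+\frac{C\kappa}{\tau}.
\end{equation}
The infimum is over admissible rules with memory $\tau$. The supremum is over correlation matrices of any dimension with condition number at most $\kappa$.
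\end{theorem}

Appendix A.6 gives the proof. Adam's effective memory is $1/(1-\beta_2)$, so its loss has the order of the minimax value in \eqref{minimax}. Within this class, changing the formula can improve only the constant, and a real improvement requires a longer memory.

The lower bound in (b) is uniform in $M$ and uses none of the constants in (C1)--(C2). Its proof constructs four gradient sequences whose average updates satisfy an exact linear relation under every rule. At least one of the four updates must then have the wrong sign. This device is in the spirit of the cancellation conditions of measurement theory (Scott, 1964).

The efficient rule in (a) is explicit. For $h\ge1$ let $U_h(x)=x_0/2+x_1+\dots+x_{h-1}+x_h/2$, and set
\begin{equation}\label{half}
\psi_\eta(x)=\sum_{h\in\{\lfloor M/2\rfloor,\lceil M/2\rceil\}}\frac{U_h(x)}{\{U_h(x)^2+(x_0-x_h)^2\}^{1/2}+\eta}.
\end{equation}
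At the OLS estimator, the contributions of two complementary halves of an epoch cancel exactly.

\csection{CONCLUDING REMARKS}

We have shown that momentum and coordinatewise adaptivity differ statistically. The cost of momentum disappears with the learning rate, whereas the cost of adaptivity remains. Its worst-case size is the condition number of the correlation matrix divided by the memory length, and Adam pays this price up to a constant factor.

Several questions remain. First, our limits let $n\to\infty$ with $p$, $M$ and $K$ fixed, although the bounds on $w$ are uniform in $M$ and $K$. We have not determined how large $n$ must be for a given design. Second, we describe the estimator reached with vanishing learning rates. Early stopping, and finite runs with a fresh shuffle in every epoch, need a separate analysis. Third, for $M/7<\tau<M/2$ we prove that the loss is positive but do not find its order. Last, the lower bound does not cover non-monotone rules or rules that mix coordinates. It would be useful to know which matrix preconditioners avoid the factor $\kappa$.

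\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX A}

\scsubsection{Appendix A.1 Proof of Theorem \ref{thm:mono}}

Write \eqref{adam} as $U/(Q+\eta)$. Since $\beta_1\le\beta_2$, Jensen's inequality gives $U^2\le\sum_la_lx_l^2\le B^2Q^2$ with $B^2=(1-\beta_1)/(1-\beta_2)$. Hence $|\psi_\eta|\le B$ and
\[
|\psi_\eta(x)-\psi_\eta(x')|\le\frac{|U(x-x')|+BQ(x-x')}{\eta}\le\frac{2B}{\eta}\sum_l\beta_2^{l/2}|x_l-x'_l| .
\]
This proves (C1). On a nonzero periodic sequence $Q$ is positive and smooth, and $f(\one)=1$. Only the monotonicity in (C2) remains.

For $g\in\mU$, put
\[
A_m=\sum_la_lg_{m-l},\quad B_m=\sum_lb_lg_{m-l},\quad s_m=\sum_la_lg_{m-l}^2,\quad v_m=\sum_lb_lg_{m-l}^2 .
\]
By Jensen's inequality, $A_m^2\le s_m$ and $B_m^2<v_m$. Thus $A_mB_m<(s_m+v_m)/2$, and
\begin{equation}\label{slope}
L\,\one^\top\nabla f(g)=\sum_mv_m^{-3/2}(v_m-A_mB_m)>\frac12\sum_mv_m^{-3/2}(v_m-s_m).
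\end{equation}
The ratio of the generating functions of $(a_l)$ and $(b_l)$ is
\[
\frac{(1-\beta_1)(1-\beta_2x)}{(1-\beta_2)(1-\beta_1x)}=1+\sum_{l\ge1}q_l(1-x^l),\qquad q_l=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\beta_1^{l-1}\ge0 .
\]
Therefore $v_m-s_m=\sum_{l\ge1}q_l(v_{m-l}-v_m)$. The function $\phi(v)=-2v^{-1/2}$ is concave with derivative $v^{-3/2}$. By periodicity, for each $l$,
\[
\sum_mv_m^{-3/2}(v_{m-l}-v_m)\ge\sum_m\{\phi(v_{m-l})-\phi(v_m)\}=0 .
\]
(This is the inequality behind the multipliers of Zames and Falb, 1968.) The right side of \eqref{slope} is thus nonnegative. \qed

\scsubsection{Appendix A.2 Proof of Theorem \ref{thm:conv}}

\textsc{Step 1.} We first locate the stable solution. Put $y=\sqrt n\,\Sigma(\theta-\theta_0)$ and
\[
E_m=n^{-1}\sum_{i\in\mathcal S_{(m)}}X_iX_i^\top\Sigma^{-1}-I_p,\qquad \xi_m=n^{-1/2}\sum_{i\in\mathcal S_{(m)}}X_i\varepsilon_i .
\]
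Then $\sqrt n\,\nabla\mL_{(m)}(\theta)=y+E_my-\xi_m$. By (C1), $F(\theta)$ equals the function $G(y)$ of Lemma \ref{lem:drift} in Appendix B, with $e=\sqrt n\,\eta$. We have $E_m\to_p0$ and $e\to0$. The vectors $(\xi_{1j},\dots,\xi_{Lj})$, $1\le j\le p$, converge jointly in distribution to $\sigma D_{jj}^{1/2}Z_j$, which lie in $\mU$ almost surely.

Apply Lemma \ref{lem:drift} to a Skorokhod representation of this convergence. With probability tending to one, $F$ has a unique zero $\wh\theta$. On the same event, for each $r>0$ there is $c_r>0$ with
\begin{equation}\label{inward}
(\theta-\wh\theta)^\top\Sigma F(\theta)\ge c_r\,d(\theta)\quad\text{whenever}\quad d(\theta):=\|\Sigma^{1/2}(\theta-\wh\theta)\|\ge r .
\end{equation}
Moreover, jointly with the $\xi_m$,
\begin{equation}\label{ylimit}
\sqrt n\,\Sigma(\wh\theta-\theta_0)\to_d\sigma D^{1/2}\big(T(Z_1),\dots,T(Z_p)\big)^\top .
\end{equation}

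\textsc{Step 2.} Fix data for which \eqref{inward} holds. Step $t$ of the algorithm has length at most $\sqrt pB\alpha_t$. Let $s$ be a multiple of $L$ and $s<t\le s+L$. We compare the actual history $g^{(t-l)}$ with the periodic history $\nabla\mL_{(t-l)}(\wh\theta^{(s)})$, for $l\ge0$. If $l<t$, the two terms differ by $O(\|\wh\theta^{(t-l-1)}-\wh\theta^{(s)}\|)$. If $l\ge t$, they differ by $O(1+\|\wh\theta^{(s)}\|)=O(t)$. The differences are thus $O(l+L)$, and for each fixed $l$ they tend to zero as $s\to\infty$. By (C1) and dominated convergence,
\begin{equation}\label{avg}
\wh\theta^{(s+L)}=\wh\theta^{(s)}-L\alpha_s\{F(\wh\theta^{(s)})+o(1)\}.
\end{equation}
Write $d_s=d(\wh\theta^{(s)})$. For large $s$ with $d_s\ge r$, \eqref{inward} and \eqref{avg} give
\[
d_{s+L}^2\le d_s^2-2L\alpha_s\{c_r-o(1)\}d_s+O(\alpha_s^2)\le d_s^2-Lc_rr\alpha_s .
\]
For large $s$ with $d_s<r$, we have $d_{s+L}\le2r$. The $\alpha_s$ have an infinite sum over multiples of $L$, so $\limsup_sd_s\le2r$. As $r$ is arbitrary and the steps vanish, $\wh\theta^{(t)}\to\wh\theta$.

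For a constant learning rate, the same comparison bounds the remainder in \eqref{avg} by $O(\alpha)+o(1)$. The argument then gives $\limsup_td(\wh\theta^{(t)})\le3r$ for all sufficiently small $\alpha$. \qed

\scsubsection{Appendix A.3 Proof of Theorem \ref{thm:limit}}

Jointly with \eqref{ylimit}, $\sqrt n\,\Sigma(\ols-\theta_0)\to_d\sigma D^{1/2}(\bar Z_1,\dots,\bar Z_p)^\top$. Subtracting and multiplying by $\sqrt M\,\Sigma^{-1}$ gives the stated limit. Each $W(Z_j)$ is a function of $Z_j-\bar Z_j\one$. These centered columns are jointly independent of the column means, which proves the asymptotic independence.

Since $W$ is odd, its even Hermite components vanish. Its linear component is a multiple of $\bar z$ by cyclic invariance, and is therefore zero by independence. Now $\mathrm{cov}(Z_i,Z_j)=R_{ij}I_M$. By Mehler's formula (Janson, 1997), conditioning on $Z_i$ turns a degree-$k$ Hermite component evaluated at $Z_j$ into $R_{ij}^k$ times the same component at $Z_i$. Thus $E\{W(Z_i)W(Z_j)\}=\sum_kw_kR_{ij}^k$. This proves \eqref{V} and gives
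\begin{equation}\label{I}
\mI=1+\sum_kw_k\Lambda_k,\qquad\Lambda_k=p^{-1}\tr(R^{-1}R^{\circ k}).
\end{equation}

\noindent\textbf{Proof of (a).} The matrix $R^{\circ k}$ is positive semidefinite with trace $p$, and $\lambda_{\max}(R)\ge1$. Hence $\Lambda_k\le1/\lambda_{\min}(R)\le\kappa$. Oppenheim's inequality (Horn and Johnson, 2012) states that $\det(A\circ A')\ge\det(A)\prod_iA'_{ii}$ for positive semidefinite $A,A'$. Together with the arithmetic--geometric mean inequality, it gives $\Lambda_k\ge(\det R^{\circ k}/\det R)^{1/p}\ge1$.

\noindent\textbf{Proof of (b).} For $k\ge3$, Gershgorin's theorem places the eigenvalues of $R^{\circ k}$ in $[1-\mu,1+\mu]$. Hence $|\Lambda_k-\VIF|\le\mu\,\VIF$.

\noindent\textbf{Proof of (c).} The matrix $P=I_4-\one\one^\top/2$ is symmetric and orthogonal, with entries $\pm1/2$. Take
\[
R=\begin{bmatrix}I_4&aP\\aP&I_4\end{bmatrix},\qquad a=\frac{\kappa-1}{\kappa+1}.
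\]
Its eigenvalues are $1\pm a$, each with multiplicity four, so its condition number is $\kappa$. Also $\mu=a^3/2\le1/2$ and $\VIF=1/(1-a^2)\ge\kappa/4$. Now apply (b). \qed

\scsubsection{Appendix A.4 Proof of Theorem \ref{thm:adam}}

On sequences with period $L$, Adam's weights act through the wrapped weights
\[
\tilde a_m=\frac{(1-\beta_1)\beta_1^m}{1-\beta_1^L},\qquad\tilde b_m=\frac{(1-\beta_2)\beta_2^m}{1-\beta_2^L},\qquad0\le m<L .
\]

\noindent\textbf{Proof of (a).} If $M=2$, cyclic invariance and oddness give $T(x,-x)=T(-x,x)=-T(x,-x)$, so $w=0$. Let $M\ge3$ and suppose that $w=0$. Then $T(z)=\bar z$ on $\mU$ by continuity, so $f$ vanishes at the zero-sum vectors in $\mU$. Since $f$ is continuous away from the origin, it vanishes at every nonzero zero-sum vector.

Take $g_0=M-1$ and $g_m=-1$ for $1\le m<M$. Then $A_m=M\tilde a_m-1$ and $v_m=1+M(M-2)\tilde b_m$. The sequence $A_m$ has sum zero and is nonincreasing and nonconstant, while $v_m^{-1/2}$ is strictly increasing. Hence
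\[
2M^2f(g)=\sum_{m,m'}(A_m-A_{m'})\big(v_m^{-1/2}-v_{m'}^{-1/2}\big)<0,
\]
a contradiction. The claims about $\mI$ follow from Theorem \ref{thm:limit}.

\noindent\textbf{Proof of (b).} Both $(1-\beta_1)/(1-\beta_1\beta_2)$ and $(1+\beta_1\beta_2)/\{(1+\beta_1)(1+\beta_2)\}$ lie in $[1/2,1]$. This gives the bounds on $d_\beta$.

We prove \eqref{wbound} for general $K$. Since $L(1-\beta_2)\ge1$, we have $\max_m\tilde b_m\le2(1-\beta_2)$. Lemma \ref{lem:exp} in Appendix B therefore applies with $\delta=2(1-\beta_2)$, and it remains to evaluate the number $\|c\|$ defined there.

Let $\varrho(d)$, $d\in\mathbb Z$, be the autocorrelation sequence of the convolution $a*b$ of the unwrapped weights. Summing geometric series gives $\varrho(0)=2d_\beta$. The discrete Fourier transforms of $c$ and of the wrapped sequence $a*b$ have the same modulus. Thus $\|c\|^2=\sum_{j\in\mathbb Z}\varrho(jL)$. The sequence $\varrho$ is symmetric with total mass one. It is unimodal because it is a convolution of log-concave sequences. Hence $0\le\sum_{j\ne0}\varrho(jL)\le1/L$, and
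\[
\big|\,\|c\|/\sqrt2-\sqrt{d_\beta}\,\big|\le L^{-1/2}\le M^{-1/2}.
\]
Lemma \ref{lem:exp} now gives \eqref{wbound} for both $Kw$ and $Kw_3$. \qed

\scsubsection{Appendix A.5 Proof of Theorem \ref{thm:shuffle}}

The common refinement of the $K$ partitions has $M^K$ cells. The proportion of the sample in each cell tends in probability to $M^{-K}$. Conditionally on the partitions, apply the central limit theorem to the independent sums of $X_i\varepsilon_i$ over the cells. The $L$ vectors $\xi_m$ are then asymptotically jointly normal. Each has covariance $\sigma^2\Sigma$. Two distinct ones have cross-covariance zero within a partition, and $\sigma^2\Sigma/M$ across partitions. The joint covariance is therefore $\sigma^2(\Pi+M^{-1}\one\one^\top)\otimes\Sigma$.

It follows that the $j$-th coordinates converge to $\sigma D_{jj}^{1/2}(\Pi Z_j+\zeta_j\one)$. Here the $Z_j$ are the columns of an $L\times p$ matrix with independent $N(0,R)$ rows, and $\zeta\sim N(0,R/M)$ is independent of them. These limits lie in $\mU$ almost surely, so Appendix A.2 applies. Since $T(\Pi Z_j+\zeta_j\one)=\zeta_j+T(\Pi Z_j)$ and the OLS limit is determined by $\zeta$, the derivation of \eqref{V} and \eqref{I} is unchanged.

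The bounds on $\mI$ follow from the bounds on $\Lambda_k$ in Appendix A.3 and from $\Lambda_1=1\le\VIF$. The last statement was proved in Appendix A.4. \qed

\scsubsection{Appendix A.6 Proof of Theorem \ref{thm:memory}}

\noindent\textbf{Proof of (a).} Suppose that $M\ge2\tau+1$ and $w=0$. As in Appendix A.4, $f$ vanishes on $\mU\cap\mathcal H$, where $\mathcal H=\{g:\one^\top g=0\}$. On this set we therefore have $\nabla f(g)=\lambda(g)\one$, and $\lambda>0$ by (C2).

The derivative $\partial_if$ depends only on the entries at cyclic distance less than $\tau$ from $i$. Positions $i+\tau$ and $i+\tau+1$ are not among them. Hence $\lambda=\partial_if$ is unchanged when a small amount is moved between these two entries. As $i$ varies, these moves span $\mathcal H$, so $\lambda$ is locally constant. Scale invariance, however, gives $\lambda(cg)=\lambda(g)/c$. This contradicts $\lambda>0$.

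Now consider the rule \eqref{half}. Condition (C1) follows as in Appendix A.1. The square roots in \eqref{half} are positive at $\one$ and on $\mU$. At $\eta=0$, the derivative of the $h$-th term along $\one$ is $h(x_0-x_h)^2\{U_h^2+(x_0-x_h)^2\}^{-3/2}$, which is positive on $\mU$. So the rule is admissible.

Let $g\in\mathcal H$. The value of $U_h$ at position $m$ and the value of $U_{M-h}$ at position $m-h$ add up to $\one^\top g=0$. The two windows have the same endpoints, so the corresponding terms cancel. Thus $f_\eta=0$ on $\mathcal H$. The minibatch gradients at $\ols$ sum to zero, so $F(\ols)=0$. Uniqueness in Theorem \ref{thm:conv} gives $\wh\theta=\ols$.

\medskip
\noindent\textbf{Proof of (b).} All constants below are absolute. Write $S(g)=\one^\top g$. For $\gamma>0$, call $g$ \emph{wrong} if $|S(g)|\ge\gamma\sqrt M$ and $S(g)f(g)\le0$.

\textsc{Step 1.} We first show that wrong vectors are rare when $w$ is small. On $\mU$, the sign of $f$ is that of $\sqrt M\,T=S/\sqrt M+W$. A wrong vector in $\mU$ therefore has $\gamma\le|S|/\sqrt M\le|W|$. For $z\sim N(0,I_M)$, the variable $|S(z)|/\sqrt M$ has density at most one and is independent of $W(z)$. Hence
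\begin{equation}\label{wrong}
P(z\text{ is wrong})\le E\big\{|W|\,1(|W|\ge\gamma)\big\}\le w/\gamma .
\end{equation}

\textsc{Step 2.} We next construct four random vectors $g^{rs}$, for $r,s\in\{0,1\}$. Let $k=\lfloor M/(7\tau)\rfloor$, so that $M/14\le k\tau\le M/7$. Divide the cycle into consecutive arcs: $k$ blocks of length $3\tau$, an arc $\mathcal C$ of length $k\tau$, a buffer of length $\tau$, an arc $\mathcal B$ of length $k\tau$, and a final buffer. The final buffer has length at least $\tau$.

On the buffers, the four vectors share independent standard normal entries. For block $i$, draw a uniform unit vector $(U_i,A_i^0,A_i^1,V_i)\in\mR^{4\tau}$, split into four parts of length $\tau$. Draw also two radii $\rho_i^0,\rho_i^1$ from the $\chi_{4\tau}$ distribution. All these draws are independent. On block $i$, set
\[
g^{rs}=\rho_i^r\,(U_i,A_i^s,V_i).
\]
For each fixed $(r,s)$, the entries on the blocks and buffers are independent standard normal variables. On each of $\mathcal B$ and $\mathcal C$, draw an independent standard normal vector and center it. Then add a constant to its entries, so that $g^{rs}$ has sum $x_s$ on $\mathcal B$ and sum $y_r$ on $\mathcal C$. The numbers $x_s$ and $y_r$ are chosen in Step 3.

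Consider any window of $\tau$ consecutive entries. If it meets the middle third of a block, it lies inside that block. Its $\psi_0$-value then does not depend on $r$, by scale invariance. If it meets $\mathcal B$, its entries do not depend on $r$. In every other case its entries do not depend on $s$. Summing over windows gives
\begin{equation}\label{cancel}
f(g^{00})-f(g^{01})-f(g^{10})+f(g^{11})=0 .
\end{equation}

\textsc{Step 3.} Let $E^{rs}$ be the sum of $g^{rs}$ over the blocks and buffers, and put
\[
\Delta=E^{00}-E^{01}-E^{10}+E^{11}=\sum_{i=1}^k(\rho_i^0-\rho_i^1)\,\one^\top(A_i^0-A_i^1).
\]
The summands are independent and symmetric. The factor $\one^\top(A_i^0-A_i^1)$ has second moment $1/2$ and fourth moment at most $3/4$. The variance of $\chi_{4\tau}$ is bounded away from zero and its fourth central moment is bounded, both uniformly in $\tau$. Thus $E\Delta^2$ is at least a constant multiple of $k$, and $E\Delta^4=O(k^2)$.

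By the Paley--Zygmund inequality, symmetry and $k\ge M/(14\tau)$, there are $c_1,c_2>0$ such that
\[
P(\Delta\ge8\gamma\sqrt M)\ge2c_2\qquad\text{for}\quad\gamma=c_1/\sqrt\tau .
\]
Each $E^{rs}$ has mean zero and variance at most $M$. For a large constant $C_1$, the event
\[
\mathcal E=\Big\{\Delta\ge8\gamma\sqrt M,\ \max_{r,s}|E^{rs}|\le C_1\sqrt M\Big\}
\]
therefore has probability at least $c_2$.

On $\mathcal E$, draw $y_0$ uniformly from $[0,\sqrt M]$ and, independently, $u$ uniformly from $[\Delta/8,3\Delta/8]$. Set
\[
x_0=u-E^{00}-y_0,\qquad x_1=u-\frac\Delta2-E^{01}-y_0,\qquad y_1=y_0-\frac\Delta2+E^{00}-E^{10}.
\]
Since $S(g^{rs})=E^{rs}+x_s+y_r$, we obtain
\[
S(g^{00})=S(g^{11})=u\ge\gamma\sqrt M,\qquad S(g^{01})=S(g^{10})=u-\Delta/2\le-\gamma\sqrt M .
\]
If none of the four vectors were wrong, the left side of \eqref{cancel} would be positive. So at least one is wrong on $\mathcal E$.

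\textsc{Step 4.} Fix $(r,s)$ and condition on all the draws of Step 2, on the event $\mathcal E$. The affine map $(u,y_0)\mapsto(x_s,y_r)$ has unit Jacobian. Hence $(x_s,y_r)$ has density at most $4/(\Delta\sqrt M)\le1/(2\gamma M)$. It is supported where $|x_s|$ and $|y_r|$ are $O(\sqrt M)$, because $\Delta\le4C_1\sqrt M$.

For $z\sim N(0,I_M)$, the sums over $\mathcal B$ and $\mathcal C$ are independent $N(0,k\tau)$ variables. They are independent of the centered parts and of all other entries. Their joint density on the support above is at least a constant multiple of $1/M$. Consequently, for every measurable set $\mathcal A$,
\[
P(\mathcal E,\ g^{rs}\in\mathcal A)\le C_2\gamma^{-1}P(z\in\mathcal A).
\]
Take $\mathcal A$ to be the set of wrong vectors and sum over $(r,s)$. By \eqref{wrong}, $c_2\le4C_2w/\gamma^2$. This gives $w\ge c/\tau$.

\medskip
\noindent\textbf{Proof of (c).} Take $\tau_0\ge2$. Condition (C1) follows as in Appendix A.1. Here $A_m=B_m$ and $v_m>B_m^2$ on $\mU$, so the equality in \eqref{slope} gives (C2). For $\tau_0$ large, Lemma \ref{lem:exp} applies with $K=1$ and $\delta=1/\tau$. Since $\|c\|^2\le\max_dc_d\le1/\tau$ and $M\ge\tau$, it gives $w\le C/\tau$.

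Finally, \eqref{minimax} follows from (b), (c) and parts (a) and (c) of Theorem \ref{thm:limit}. \qed

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\scsection{APPENDIX B}

\begin{lemma}\label{lem:drift}
Fix an admissible rule. For deterministic $E_m\in\mR^{p\times p}$, $\xi_m\in\mR^p$ and $e\ge0$, all depending on $n$, define
\[
G_j(y)=f_e\big((y+E_1y-\xi_1)_j,\dots,(y+E_Ly-\xi_L)_j\big).
\]
Suppose that $E_m\to0$, $e\to0$ and $(\xi_{1j},\dots,\xi_{Lj})\to z_j\in\mU$ for each $j$. Then, for large $n$, $G$ has a unique zero $\wh y$, and $\wh y\to y^*=(T(z_1),\dots,T(z_p))^\top$. Moreover, for each $r>0$,
\[
\inf_{\|y-\wh y\|\ge r}\frac{(y-\wh y)^\top G(y)}{\|y-\wh y\|}>0 .
\]
\end{lemma}

\begin{proof}
We first treat large $y$. Put $c_1=f(\one)/2$ and $\nu=c_1/(2Bp^{3/2})$, so that $\nu\le p^{-1/2}$. Suppose that $\|y\|\ge r_0$ and $|y_j|\ge\nu\|y\|$. By (C1),
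\[
G_j(y)=\mathrm{sgn}(y_j)\,f_{e/|y_j|}(\one+h),\qquad h_m=(E_my-\xi_m)_j/y_j .
\]
For large $r_0$ and $n$, both $h$ and $e/|y_j|$ are uniformly small, so $y_jG_j(y)\ge c_1|y_j|$. This applies in particular to the largest coordinate of $y$. A coordinate with $|y_j|<\nu\|y\|$ has $y_jG_j(y)\ge-B\nu\|y\|$. Hence $y^\top G(y)\ge c_1\|y\|/(2\sqrt p)$. Since $G$ is bounded, we may enlarge $r_0$ beyond $\|y^*\|+1$ so that
\begin{equation}\label{far}
(y-y')^\top G(y)\ge\frac{c_1\|y\|}{4\sqrt p}\qquad\text{for }\|y\|\ge r_0,\ \|y'-y^*\|\le1 .
\end{equation}

On the ball $\|y\|\le r_0$, the vectors $y_j\one-z_j$ stay in a compact subset of $\mU$. By (C2), $G$ and its Jacobian converge uniformly on this ball to the map $y\mapsto(f(y_j\one-z_j))_j$ and its Jacobian. The limiting Jacobian is diagonal, with entries bounded below by a positive number. For some $c_2>0$ and large $n$, we therefore have
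\begin{equation}\label{near}
(y-y')^\top\{G(y)-G(y')\}\ge c_2\|y-y'\|^2\qquad\text{for }\|y\|,\|y'\|\le r_0 .
\end{equation}
Also $G(y^*)\to0$. Thus $(y-y^*)^\top G(y)>0$ on any fixed small sphere around $y^*$, once $n$ is large. Brouwer's theorem gives a zero $\wh y$ inside that sphere. Taking $y'=\wh y$ in \eqref{far} and \eqref{near} proves the remaining claims.
\end{proof}

The next proof uses two standard facts about a standard normal vector $z$ of any dimension. Write $\|X\|_q=(E|X|^q)^{1/q}$, with $q\ge2$. First, a polynomial $P$ of degree at most three satisfies $\|P(z)\|_q\le C_q\|P(z)\|_2$ (Janson, 1997). Second, a function $\varphi$ in the Gaussian Sobolev space satisfies the Poincar\'e inequality $\|\varphi(z)-E\varphi(z)\|_q\le C_q\big\|\,\|\nabla\varphi(z)\|\,\big\|_q$ (Pisier, 1986). The constants depend only on $q$.

\begin{lemma}\label{lem:exp}
Let $L=KM$, and consider an admissible rule of the form \eqref{adam}. Let its wrapped weights be probability vectors $\tilde a,\tilde b$, indexed modulo $L$, and put $c_d=\sum_m\tilde a_m\tilde b_{m+d}$. There are absolute constants $C$ and $\delta_1>0$ such that, if $\max\{1/M,\max_m\tilde b_m\}\le\delta\le\delta_1$, then both $\sqrt{Kw}$ and $\sqrt{Kw_3}$ are within $C(\delta+M^{-1/2})$ of $\|c\|/\sqrt2$.
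\end{lemma}

\begin{proof}
Drop the tildes. Put $\varsigma=\delta+M^{-1/2}$, $z\sim N(0,I_L)$ and $r=\Pi z$. The vector $c$ is a probability vector with entries at most $\delta$. The polynomial
\[
H(z)=-\frac1{2\sqrt L}\sum_{j\ne l}c_{j-l}\,z_j(z_l^2-1)
\]
is a pure degree-three Hermite component, with $\|H\|_2^2=(\|c\|^2-c_0^2)/2$. Since $\sqrt K\,W(z)=\sqrt L\,T(r)$, it suffices to prove that
\begin{equation}\label{goal}
\|\sqrt L\,T(r)-H(z)\|_2\le C\varsigma .
\end{equation}
We write $X=O_*(h)$ if, for each fixed $q$, $\|X\|_q\le C_qh$ whenever $\delta$ is below a threshold depending only on $q$. Only finitely many values of $q$ are needed.

\textsc{Step 1.} We collect moment bounds. For $g=r+u\one$ with $|u|\le1$, define $A_m,B_m,v_m$ as in Appendix A.1, and put $h=\sqrt\delta+|u|$. The variable $v_m$ is the squared norm of a normal vector. The eigenvalues $\lambda_i$ of its covariance matrix lie in $[0,\delta]$ and sum to $1-1/M\ge1/2$. Hence, by concavity of the logarithm,
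\[
Ee^{-xv_m}\le\prod_i(1+2x\lambda_i)^{-1/2}\le(1+2x\delta)^{-1/(4\delta)}\qquad(x\ge0).
\]
Integrating against $x^{q-1}$ shows that $v_m^{-1}=O_*(1)$. Computing second moments gives $A_m=O_*(1)$, $B_m=O_*(h)$ and $v_m-1=O_*(h)$. Taylor's theorem then yields
\begin{equation}\label{taylor}
v_m^{-s}=1-s(v_m-1)+O_*(h^2),\qquad s\in\{1/2,3/2\}.
\end{equation}
The partial derivatives of $f$ satisfy
\begin{equation}\label{grad}
L\,\partial_if(g)=\sum_ma_{m-i}v_m^{-1/2}-g_i\sum_mb_{m-i}A_mv_m^{-3/2}=O_*(1).
\end{equation}
The function $z\mapsto f(\Pi z+u\one)$ is bounded, and it is smooth outside finitely many affine subspaces of codimension at least two. By \eqref{grad} it lies in the Gaussian Sobolev space, and the Poincar\'e inequality gives
\begin{equation}\label{conc}
f(r+u\one)-Ef(r+u\one)=O_*(L^{-1/2}).
\end{equation}

\textsc{Step 2.} We estimate the slope. By the equality in \eqref{slope} and by \eqref{taylor},
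\[
\one^\top\nabla f(g)=1-\frac12\big(L^{-1}\|g\|^2-1\big)-L^{-1}\sum_{j,l}c_{j-l}g_jg_l+O_*(h^2).
\]
Since $\one^\top r=0$, each of the two quadratic forms equals $u^2$ plus its value at $r$. The variable $\|r\|^2$ is $\chi^2_{L-K}$, so $L^{-1}\|r\|^2-1=O_*(M^{-1/2})$. The form $L^{-1}\sum c_{j-l}r_jr_l$ has mean $c_0+O(1/M)$ and variance at most $2/L$. Therefore
\begin{equation}\label{slope2}
\one^\top\nabla f(r+u\one)=1+O_*(\varsigma+u^2).
\end{equation}

\textsc{Step 3.} We compare $f(r)$ with $H$. At $u=0$, \eqref{taylor} and \eqref{grad} give
\[
L\,\partial_if(r)=1-\frac12\sum_lc_{i-l}(r_l^2-1)-r_i\sum_jc_{j-i}r_j+\frac32r_i\sum_{j,l}e_{jl}\,r_j(r_l^2-1)+O_*(\delta),
\]
where $e_{jl}=\sum_mb_{m-i}a_{m-j}b_{m-l}$. In each sum the coefficients are nonnegative and add up to one. Since $r_j-z_j=O_*(M^{-1/2})$, replacing $r$ by $z$ on the right costs $O_*(M^{-1/2})$.

The variables $z_j(z_l^2-1)$ are orthogonal, with second moments at most $10$. Young's inequality gives $\sum_{j,l}e_{jl}^2\le\|b\|^4\le\delta^2$. So the last sum is $O_*(\delta)$ after the replacement. The terms with $l=i$ or $j=i$ in the first two sums are also $O_*(\delta)$. Thus
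\[
L\,\partial_if(r)=1+\Gamma_i+O_*(\varsigma),\qquad\Gamma_i=\sqrt L\,\partial_iH=-\frac12\sum_{l\ne i}c_{i-l}(z_l^2-1)-z_i\sum_{j\ne i}c_{j-i}z_j .
\]

Each entry of $(I_L-\Pi)\Gamma$ is the average of $\Gamma_i$ over one epoch. The corresponding sum is a combination of the orthogonal variables $z_l^2-1$ and $z_iz_j$ $(i<j)$. Its coefficients are bounded by $2$ and have absolute sum at most $2M$. Each entry of $(I_L-\Pi)\Gamma$ is therefore $O_*(M^{-1/2})$. Since $\Pi\one=0$, it follows that
\[
E\big\|\nabla_z\{\sqrt L\,f(\Pi z)-H(z)\}\big\|^2=L^{-1}E\big\|\Pi\{L\nabla f(r)-\one-\Gamma\}-(I_L-\Pi)\Gamma\big\|^2\le C\varsigma^2 .
\]
Both functions are odd and so have mean zero. The Poincar\'e inequality gives
\begin{equation}\label{fH}
\|\sqrt L\,f(r)-H(z)\|_2\le C\varsigma .
\end{equation}

\textsc{Step 4.} We compare $T=T(r)$ with $f(r)$. We have $Ef(r)=0$. By \eqref{slope2}, for small $\delta_1$ there is an absolute constant $u_0\in(0,1]$ such that $Ef(r+u\one)\ge u/2$ for $0\le u\le u_0$. By monotonicity, $T\le-u$ if and only if $f(r+u\one)\le0$. Symmetry, \eqref{conc} and Markov's inequality therefore give
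\[
P(|T|\ge u)\le C(\sqrt L\,u)^{-16},\qquad0<u\le u_0 .
\]
Moreover, $f(r)-T=\int_{-T}^0\{\one^\top\nabla f(r+u\one)-1\}\,du$. By \eqref{slope2} and the inequalities of Minkowski and H\"older,
\[
\big\|\{f(r)-T\}1(|T|\le u_0)\big\|_2\le C\int_0^{u_0}P(|T|\ge u)^{1/4}(\varsigma+u^2)\,du\le C\big(\varsigma L^{-1/2}+L^{-3/2}\big).
\]
Since $f$ is odd and positive on positive vectors, $|T|\le\max_m|r_m|=O_*(\sqrt L)$. Also $f(r)=O_*(1)$. The event $|T|>u_0$ thus contributes at most $C\sqrt L\,P(|T|>u_0)^{1/4}\le CL^{-3/2}$. As $1/L\le\varsigma$, we obtain $\sqrt L\,\|f(r)-T\|_2\le C\varsigma$. Together with \eqref{fH}, this proves \eqref{goal}.
\end{proof}

\scsection{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item An, S. and Huo, X. (2026). A Polyak--Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364.
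\item Bickel, P. J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. {\it Annals of Mathematical Statistics}, 35, 1079--1090.
\item Dereich, S., Do, T., Jentzen, A., and von Wurstemberger, P. (2025). Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675.
\item Dereich, S. and Jentzen, A. (2024). Convergence rates for the Adam optimizer. arXiv:2407.21078.
\item Dereich, S. and Jentzen, A. (2026). Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433.
\item Gao, Y., Zhu, X., Qi, H., Li, G., Zhang, R., and Wang, H. (2021). An asymptotic analysis of minibatch-based momentum methods for linear regression models. arXiv:2111.01507.
\item Heilman, S. and Mohanty, S. (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
\item Horn, R. A. and Johnson, C. R. (2012). {\it Matrix Analysis}, 2nd edition. Cambridge University Press.
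\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kingma, D. P. and Ba, J. (2015). Adam: a method for stochastic optimization. {\it International Conference on Learning Representations}.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In {\it Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.
\item Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. {\it USSR Computational Mathematics and Mathematical Physics}, 4(5), 1--17.
\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. {\it SIAM Journal on Control and Optimization}, 30, 838--855.
\item Reddi, S. J., Kale, S., and Kumar, S. (2018). On the convergence of Adam and beyond. {\it International Conference on Learning Representations}.
\item Scott, D. (1964). Measurement structures and linear inequalities. {\it Journal of Mathematical Psychology}, 1, 233--247.
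\item Tieleman, T. and Hinton, G. (2012). Lecture 6.5: RMSprop. {\it Coursera: Neural Networks for Machine Learning}.
\item Wilson, A. C., Roelofs, R., Stern, M., Srebro, N., and Recht, B. (2017). The marginal value of adaptive gradient methods in machine learning. {\it Advances in Neural Information Processing Systems}, 30.
\item Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. {\it SIAM Journal on Control}, 6, 89--108.
\item Zhang, Y., Chen, C., Shi, N., Sun, R., and Luo, Z.-Q. (2022). Adam can converge without any modification on update rules. {\it Advances in Neural Information Processing Systems}, 35.
\end{list}

\end{document}
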